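# Quantum learning with a small quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine that learns to classify two unknown, equally likely pure qubit states needs no quantum memory if it is trained on equally many copies of each. We ask what a $q$-level quantum memory is worth, with free classical storage, when the numbers of copies $n_A$ and $n_C$ differ. Exact optimality then requires storing the whole training set, $q\ge(n_A+1)(n_C+1)$, even if the numbers differ by one. For fixed $q$, bounded ratio of the two numbers and $|n_A-n_C|\to\infty$, the least error exceeds the optimum by asymptotically $\frac18y_q|1/n_A-1/n_C|$. The constants $y_q=1,\ 3/4,\ 0.599,\ 0.498,\dots$ solve an explicit convex problem and decay as $2.89/q$. The first qubit of memory thus removes exactly one quarter of the gap. The same constants govern depolarized states of fixed purity. With $n$ noisy copies of each state the gap is of order $n^{-3/2}$, and we find its coefficient.

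---

A device that learns from quantum examples has to keep what it has learned until it is put to work. Classical records are cheap to keep and quantum states are not. It is therefore useful to know which learning tasks need a quantum memory and, for those that do, how much is gained from its first few qubits.

We study this question for the simplest classification task. A source emits two unknown qubit states. A machine receives a training set (TS) of labeled copies and must later label one new copy, the data qubit. The least possible error is that of the optimal programmable discriminator [1–4], which measures the TS and the data qubit jointly. At the other extreme are learning machines that measure the TS at once and keep only the outcome. Guţă and Kotłowski [5] found the best asymptotic performance of such machines in a local minimax setting.

Sentís, Calsamiglia, Muñoz-Tapia and Bagan [6] discovered that the two extremes coincide exactly for pure states with equal numbers of copies. They showed that the agreement survives noise and statistical fluctuations in these numbers to order $1/n$. They also observed a small gap numerically for few noisy copies, and left arbitrarily unbalanced training sets open.

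Between the extremes lie machines that keep a classical record and a small quantum system. This memory model appears in discrimination with post-measurement information [7], in compression relative to a set of measurements [8], and in benchmarks for continuous-variable devices [9]. Recently, Yu and Hao [10] used it for learning to decode a qubit. They found the order of magnitude of the memory needed in high dimension, and an instance in which exact optimality requires storing a whole training example. To our knowledge, the dependence of the classification error on the memory dimension has not been studied.

Here we determine this dependence for equally likely qubit states. For pure states, we show that any imbalance raises the memory needed for exact optimality from nothing to the entire TS. We then find the asymptotically optimal machine for each fixed memory dimension, when the imbalance is large and the two sample sizes have a bounded ratio. The case without quantum memory answers the question of Ref. [6] on unbalanced sets in this regime. Noise and random sample sizes are treated last.

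## Results

**Programmable machines.** The source emits $\rho_i=r|\psi_i\rangle\langle\psi_i|+(1-r)\mathbb 1/2$, $i=0,1$, where $\psi_0,\psi_1$ are independent and uniformly distributed and $r\in(0,1]$ is known. The TS consists of $n_A\ge1$ copies of $\rho_0$ (subsystem $A$) and $n_C\ge1$ copies of $\rho_1$ (subsystem $C$). The data qubit $B$ is in either state with probability $1/2$.

For now let $r=1$. Then $A$ and $C$ are spins $j_A=n_A/2$ and $j_C=n_C/2$, and we take $j_A>j_C$. Write $d_A=2j_A+1$, $d_C=2j_C+1$ and

$$
\delta=j_A-j_C,\qquad L=j_A+j_C+1,\qquad D=d_Ad_C=L^2-\delta^2,\qquad \eta=\delta/D .
$$

Let $\boldsymbol\sigma$ be the Pauli vector of $B$. The operator $u_A=(1+2\boldsymbol J_A\cdot\boldsymbol\sigma)/d_A$ equals $\pm1$ where $A$ and $B$ couple to spin $j_A\pm\frac12$, and $u_C$ is defined likewise. The average states under the two hypotheses are normalized projectors onto $u_A=1$ and $u_C=1$ [6]. Their difference is $H/2D$, where

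$$
H=\frac{\boldsymbol J_A\cdot\boldsymbol\sigma}{j_A+1}-\frac{\boldsymbol J_C\cdot\boldsymbol\sigma}{j_C+1}=a(1+u_A)-c(1+u_C),\qquad a=\frac{d_A}{d_A+1},\quad c=\frac{d_C}{d_C+1}. \tag{1}
$$

Let $\tau=\mathrm{tr}/2D$ be the normalized trace. A measurement with elements $(1\pm T)/2$ has error probability $\frac12-\frac14\tau(TH)$. The programmable bound is $P^{\rm opt}=\frac12-\frac14\tau(|H|)$.

The TS contains each spin $j=\delta,\dots,L-1$ once. Together with $B$ it splits into blocks of total spin $k-\frac12$, with $k=\delta,\dots,L$. The multiplicity space of block $k$ is spanned by $e_+$, which comes from $j=k-1$, and $e_-$, which comes from $j=k$. Only $e_+$ exists for $k=L$, and only $e_-$ for $k=\delta$. If $Ze_\pm=\pm e_\pm$, then

$$
d_Au_A+d_Cu_C=2\,[1+(\boldsymbol J_A+\boldsymbol J_C)\cdot\boldsymbol\sigma]=2kZ . \tag{2}
$$

Hence $u_A=u_C=1$ for $k=L$, and $u_A=-u_C=-1$ for $k=\delta$. In the other blocks $u_A$, $u_C$ and $Z$ are traceless $2\times2$ reflections, which we regard as unit vectors. Squaring (2) shows that the inner product of $u_A$ and $u_C$ is $1-2t_k^2$, where $t_k\ge0$ and

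$$
t_k^2=\frac{L^2-k^2}{D},\qquad t_k^2-t_{k+1}^2=\frac{2k+1}{D}. \tag{3}
$$

For the asymptotic analysis we use the simpler operator

$$
H_0=u_A-u_C=2t_kS ,
$$

where $S$ is a reflection, chosen to be $+1$ for $k=L$. By (2), the $Z$ component of $S$ is $\delta t_k/k$. The phases of the successive spins $j$ can be chosen so that, in the basis $e_\pm$ of each two-dimensional block,

$$
S=\begin{pmatrix}\cos\beta_k&-\sin\beta_k\\-\sin\beta_k&-\cos\beta_k\end{pmatrix},\qquad k\cos\beta_k=\mu_k:=\delta t_k,\qquad k\sin\beta_k=L\sqrt{1-t_k^2}. \tag{4}
$$

The partial trace $\mathrm{tr}_BS$ is rotation invariant, so it is a number on each spin $j$. Adding the contributions of the blocks $k=j+1$ and $k=j$, which have $2k$ magnetic states each, gives

$$
\mathrm{tr}_BS\,\big|_j=\frac{2(\mu_{j+1}-\mu_j)}{2j+1}=-\frac{2\eta}{t_j+t_{j+1}},\qquad j\le L-2 . \tag{5}
$$

**Learning machines with memory.** A *$q$-machine* applies any instrument to the TS and keeps the outcome $\nu$ together with a quantum system of dimension at most $q$. When $B$ arrives, it measures this system and $B$ jointly. The machines of Ref. [6] are those with $q=1$.

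Refining the outcomes can only help, and the last measurement can be taken projective. A $q$-machine is therefore given by maps $K_\nu$ from the TS to $\mathbb C^q$ with $\sum_\nu K_\nu^\dagger K_\nu=1$, and by Hermitian unitaries $F_\nu$ on $\mathbb C^q\otimes\mathbb C^2$. It measures $T=\sum_\nu K_\nu^\dagger F_\nu K_\nu$, where identities on $B$ are left implicit. Continuous outcomes are allowed. By Carathéodory's theorem finitely many suffice, and the set of such $T$ is compact.

Let $G_q$ be the least error of a $q$-machine minus $P^{\rm opt}$. Then $G_q=\Lambda_q(H)/4$, where $\Lambda_q(H)$ is the minimum of the loss $\tau(|H|)-\tau(TH)$ over $q$-machines. For $H_0$, expanding the squares shows that

$$
\tau(|H_0|)-\tau(TH_0)=\frac1{4D}\sum_\nu\big\|(F_\nu K_\nu-K_\nu S)\,|H_0|^{1/2}\big\|_2^2 , \tag{6}
$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The same identity holds for $H$, with $S$ replaced by the sign of $H$.

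**Exact optimality.** For $n_A=n_C$ one has $G_1=0$ [6]. A single extra copy changes this completely.

**Theorem 1.** *For pure states and $n_A\ne n_C$, $G_q=0$ if and only if $q\ge(n_A+1)(n_C+1)$.*

If $q\ge D$, the machine can store the TS. For the converse we compute a commutant, in the spirit of Refs. [7, 8].

Put $v_k=[(a-c)^2+4ac\,t_k^2]^{1/2}$. The eigenvalues of $H$ are $a-c\pm v_k$ in the two-dimensional blocks, and $2(a-c)>0$ and $-2c$ in the other two. Thus $H$ is invertible, with sign $\tilde S=(au_A-cu_C)/v_k$. In the two-dimensional blocks $u_A$ and $u_C$ are linearly independent, so by (2) $\tilde S$ has a nonzero element between $e_+$ and $e_-$. The $Z$ component of $\tilde S$ is $\tilde\mu_k/k$, where

$$
\tilde\mu_k=\frac{L(a-c)+2\delta ac\,t_k^2}{v_k}=\frac{\delta v_k}{2}+\frac{L(a-c)-\delta(a-c)^2/2}{v_k}.
$$

The last expression increases with $v_k$ when $v_k^2\ge2L(a-c)/\delta=4acL/D$. This condition holds for all $k\le L-1$, because then $Dt_k^2\ge2L-1$. Hence $\tilde\mu_\delta>\dots>\tilde\mu_{L-1}$, whereas $\tilde\mu_L=L>\tilde\mu_{L-1}$. The first equality in (5) holds for $\tilde S$ and $\tilde\mu$ for every $j$. It shows that $\mathrm{tr}_B\tilde S$ is positive on the top spin $j=L-1$ and negative on all the others.

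Suppose now that $G_q=0$. By (6), every Kraus operator of an optimal machine satisfies $FK=K\tilde S$. With $M=K^\dagger K$, the operator $M\tilde S=K^\dagger FK$ is Hermitian, so $M$ commutes with $\tilde S$. It then commutes with $\mathrm{tr}_B\tilde S$, and hence with the projector onto the top spin.

The compression of $\tilde S$ to the top spin and $B$ is invariant and has two distinct eigenvalues. It is thus a constant plus a nonzero multiple of $\boldsymbol J\cdot\boldsymbol\sigma$. By Schur's lemma, $M$ equals a scalar $\lambda$ on the top spin.

Let $\mathcal W$ be the smallest subspace that contains the top spin and for which $\mathcal W\otimes\mathbb C^2$ is invariant under $\tilde S$. Then $\mathcal W\subseteq\ker(M-\lambda)$. Being rotation invariant, $\mathcal W$ is a sum of spins. Since $\tilde S$ connects each $j>\delta$ to $j-1$, it contains all of them. So $M$ is a scalar, and every nonzero $K$ has rank $D$. ∎

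**The value of a small memory.** Let $\varphi(x,x')=(x-x')^2/(x+x')$, with $\varphi(0,0)=0$, and define

$$
y_q=\min\sum_{l=1}^q l\,\varphi(p_l,p_{l+1}), \tag{7}
$$

where the minimum is over probability vectors $p_1\ge\dots\ge p_q\ge0$, with $p_{q+1}=0$. In Methods we show that

$$
y_1=1,\qquad y_2=\tfrac34,\qquad y_3\approx0.599,\qquad y_4\approx0.498,\qquad \lim_{q\to\infty}q\,y_q=\tfrac12\omega_0^2\approx2.89, \tag{8}
$$

where $\omega_0$ is the first zero of the Bessel function $\mathcal J_0$.

**Theorem 2.** *For pure states and fixed $q$, let $|n_A-n_C|\to\infty$ with $n_A/n_C$ bounded above and away from zero. Then*

$$
G_q=\frac{y_q}{8}\left|\frac1{n_A}-\frac1{n_C}\right|\,(1+o(1)). \tag{9}
$$

The excess risk is the error in excess of that for known states. For the programmable machine it is asymptotically $\frac16(1/n_A+1/n_C)$ [6], and (9) is to be added to this. For $q=1$ and $n_A>n_C$ the sum is $7/(24n_C)+1/(24n_A)$. Without quantum memory, surplus copies thus keep only a quarter of their value.

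In the limit of Theorem 2 we have $\delta\to\infty$ and $D\asymp L^2$, so $\eta\to0$ and $L^{-2}=o(\eta)$. The next two subsections prove that

$$
\Lambda_q(H_0)=y_q\eta\,(1+o(1)). \tag{10}
$$

A stability argument in Methods shows that, in the same limit,

$$
\Lambda_q(bH_0+E)=b\,\Lambda_q(H_0)+o(\eta) \tag{11}
$$

for Hermitian $E$ with $\|E\|=O(\eta)$ and for $b$ tending to a positive constant. Since $H=cH_0+(a-c)(1+u_A)$ and $a-c\le2\eta$, these two equations give $G_q=\frac14y_q\eta(1+o(1))$, which is (9).

Both halves of (10) use a quadratic partition of unity, as in the localization of Schrödinger operators [11]. Fix a small $\zeta>0$ and smooth functions $\chi_0,\dots,\chi_N$ on $[0,1]$ with $\sum_\alpha\chi_\alpha^2=1$. We take $\chi_0$ to vanish on $[2\zeta,1-2\zeta]$. Each $\chi_\alpha$ with $\alpha\ge1$ is supported in an interval $I_\alpha=[t_\alpha^-,t_\alpha^+]\subset[\zeta,1-\zeta]$ of length at most $\zeta^2$. All these functions are constant near $t=0$, so (3) gives

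$$
\chi_\alpha(t_{k-1})-\chi_\alpha(t_k)=O(1/L)=o(\sqrt\eta). \tag{12}
$$

Limits are taken at fixed $\zeta$, and $\zeta\to0$ at the end.

**Lower bound on the loss.** The key is a rank inequality, proved in Methods. Let $K$ map the TS to $\mathbb C^q$ and let $F$ be Hermitian. Suppose that $0<2\kappa\le-\langle\psi|\mathrm{tr}_BS|\psi\rangle\le1/q$ for all unit vectors $\psi$ in the support of $K^\dagger K$. Then

$$
\|FK-KS\|_2^2\ \ge\ 4\kappa(1-q\kappa)\,y_q\ \mathrm{tr}\,K^\dagger K , \tag{13}
$$

where the last trace is over the TS.

Take any $q$-machine and put $X_\nu=F_\nu K_\nu-K_\nu S$. For $\alpha\ge1$, let $\Gamma_\alpha$ equal $\chi_\alpha(t_k)$ on block $k$, and let $\Gamma'_\alpha$ be the operator on the TS that equals $\chi_\alpha(t_j)$ on spin $j$. By (12), $\|\Gamma_\alpha-\Gamma'_\alpha\|=o(\sqrt\eta)$. Since $\Gamma_\alpha$ commutes with $S$,

$$
F_\nu K_\nu\Gamma'_\alpha-K_\nu\Gamma'_\alpha S=X_\nu\Gamma_\alpha+F_\nu K_\nu(\Gamma'_\alpha-\Gamma_\alpha)-K_\nu(\Gamma'_\alpha-\Gamma_\alpha)S .
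$$

Because $\sum_\nu K_\nu^\dagger K_\nu=1$, the squared norms of the last two terms sum over $\nu$ to $o(D\eta)$, uniformly over machines. By (5), once $\delta$ is large, (13) applies to $K_\nu\Gamma'_\alpha$ with $\kappa=\eta/2t_\alpha^+$. Minkowski's inequality then gives

$$
\sum_\nu\|X_\nu\Gamma_\alpha\|_2^2\ \ge\ \frac{2y_q\eta}{t_\alpha^+}\,\mathrm{tr}\,\Gamma_\alpha'^{\,2}-o(D\eta).
$$

We insert this and $|H_0|\ge\sum_{\alpha\ge1}2t_\alpha^-\Gamma_\alpha^2$ in (6). We have $t_\alpha^-/t_\alpha^+\ge1-\zeta$. By (3), the spins with $t_j\in[2\zeta,1-2\zeta]$ fill a fraction $1-4\zeta+o(1)$ of the TS space. Therefore

$$
\Lambda_q(H_0)\ge(1-\zeta)(1-4\zeta)\,y_q\eta-o(\eta),
$$

which is the lower half of (10).

**The optimal machine.** We extend the covariant construction of Ref. [6]. Let $\mathcal E$ be a direct sum or integral of fibers of dimension at most $q$. The fiber label will be recorded, and the fiber will be the memory. A machine is specified by three objects:

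- a Hermitian operator $\hat m$ acting within fibers, with eigenvalues in $\{-\delta,-\delta+1,\dots,\delta\}$ and spectral projectors $P_m$;
- a Hermitian unitary $F$ on $\mathcal E\otimes\mathbb C^2$, acting within fibers and commuting with $\hat m+\sigma_z/2$;
- unit vectors $f_j\in\mathcal E$, for $j=\delta,\dots,L-1$.

Define the seed

$$
K|j,m\rangle=\sqrt{2j+1}\;P_mf_j . \tag{14}
$$

The trace of $K^\dagger K$ on spin $j$ is $2j+1$. By Schur's lemma, the operators $KU^\dagger$, with $U$ ranging over rotations of the TS, form an instrument. The machine records $U$ and the fiber label. It later undoes the same rotation on $B$ and measures $F$.

By invariance, the loss (6) can be computed from the seed alone. It equals

$$
\sum_{k=\delta}^{L-1}\frac{4kt_k}{D}\,\ell_k , \tag{15}
$$

where $\ell_k=\|F_-w_+\|^2+\|F_+w_-\|^2$ and $F_\pm=(1\pm F)/2$. The vectors $w_\pm$ depend linearly on $f_{k-1}$ and $f_k$, and are given in Eq. (21). We combine two kinds of machine, both analyzed in Methods.

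The *edge machine* uses no quantum memory. Here $\mathcal E$ is a spin $\delta$, with $\hat m=J_z$ and $F=\sigma_z$, and $f_j$ is a spin coherent state at polar angle $\arccos t_j$. For every $\delta\ge\frac12$ it satisfies

$$
\frac{4kt_k}{D}\,\ell_k\le C_0\,\eta\,(t_k-t_{k+1}), \tag{16}
$$

where $C_0$ depends only on the bound on $d_A/d_C$. In particular, $\Lambda_q(H_0)\le C_0\eta$.

The *bulk machine* for the interval $I_\alpha$ correlates the $q$ memory levels with the first $q$ Hermite functions, with the weights that minimize (7). Uniformly for $t_k\in I_\alpha$, it satisfies

$$
\ell_k\le\frac{\eta}{2t_k}\,\big[y_q+O(\zeta)+o(1)\big]. \tag{17}
$$

Now take the direct sum of these machines, with $f_j=\bigoplus_\alpha\chi_\alpha(t_j)f_j^{(\alpha)}$, where $\alpha=0$ is the edge machine. By (12), its vectors $w_\pm$ differ from $\bigoplus_\alpha\chi_\alpha(t_k)w_\pm^{(\alpha)}$ by $o(\sqrt\eta)$, uniformly in $k$. In the sum (15), the bulk machines contribute at most $\eta[y_q+O(\zeta)+o(1)]$, because $\sum_k2k/D\le1$. The edge machine contributes at most $C_0\eta[4\zeta+o(1)]$, because (16) telescopes. This proves the upper half of (10), and Theorem 2 follows. ∎

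**Noise and fluctuations.** Noise makes the spins $j_A$ and $j_C$ random. It therefore unbalances even a balanced TS.

**Theorem 3.** *Fix $q$ and $0<r<1$. Let $n_A,n_C\to\infty$ with $n_A/n_C$ bounded above and away from zero. Then*

$$
G_q=\frac{y_q}{8r\,n_An_C}\;\mathbb E\left|r(n_A-n_C)+g\sqrt{(1-r^2)(n_A+n_C)}\right|\,(1+o(1)), \tag{18}
$$

*where $g$ is a standard normal variable.*

The average states are block diagonal in $\xi=(j_A,j_C)$, with common weights $p_\xi$ and maximally mixed multiplicity spaces [6]. Reading $\xi$ and discarding those spaces is reversible on both states. Hence $G_q=\frac14\sum_\xi p_\xi\Lambda_q(H_\xi)$, where [6]

$$
H_\xi=b_{j_A}\frac{\boldsymbol J_A\cdot\boldsymbol\sigma}{j_A+1}-b_{j_C}\frac{\boldsymbol J_C\cdot\boldsymbol\sigma}{j_C+1},\qquad b_j=\frac{r\langle J_z\rangle_j}{j}.
$$

Here $z$ is the direction of the Bloch vector. Given $j$, the variable $j-J_z$ is geometric with ratio $(1-r)/(1+r)$, truncated at $2j$. So $b_j=r-(1-r)/2j$, up to terms exponentially small in $j$.

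Let $n=(n_A+n_C)/2$. The variable $2J_z$ is a sum of independent signs of mean $r$, and $j-J_z$ has uniformly exponential tails. Outside an exponentially unlikely set, we therefore have $2j_A\ge rn_A/2$ and $2j_C\ge rn_C/2$, and $d_A/d_C$ is bounded above and away from zero.

Blocks with $j_A=j_C$ have no gap, by the theorem of Ref. [6]. For the others, exchanging $A$ and $C$ if necessary, $H_\xi=bH_0+E$ with $b\to r$ and $\|E\|=O(\eta)$. Adding $E$ changes any loss by at most $2\|E\|$, so (16) gives $\Lambda_q(H_\xi)=O(\eta)$. For large $\delta$ we can also use (10) and (11). Thus, for every $\epsilon>0$,

$$
|\Lambda_q(H_\xi)-r\,y_q\eta|\le\epsilon\,\eta+O_\epsilon(n^{-2}),\qquad \eta=\frac{|2j_A-2j_C|}{2d_Ad_C}. \tag{19}
$$

By the central limit theorem, with convergence of second moments, $\mathbb E|2j_A-2j_C|$ equals the expectation in (18) up to $o(\sqrt n)$. That expectation is at least of order $\sqrt n$, and is comparable to the root mean square of $2j_A-2j_C$. Also, $d_Ad_C/(r^2n_An_C)$ tends to 1 in probability and is bounded below on the typical set. By the Cauchy–Schwarz inequality we may therefore replace $d_Ad_C$ with $r^2n_An_C$ when averaging (19). This gives (18). ∎

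If $|n_A-n_C|\gg\sqrt n$, Eq. (18) reduces to (9), whatever the fixed purity. The two situations considered in Ref. [6] give

$$
G_q\sim\frac{y_q\sqrt{1-r^2}}{4\sqrt\pi\,r}\,n^{-3/2}\qquad\text{and}\qquad \mathbb E\,G_q\sim\frac{y_q}{4\sqrt\pi\,r}\,n^{-3/2}. \tag{20}
$$

The first formula is for $n_A=n_C=n$ and $r<1$. The second is for $2n$ training qubits whose labels are fair coin tosses. It follows by averaging (18), since $n_A-n_C$ then has variance $2n$. It also holds for $r=1$, by averaging (19) with $2j_A=n_A$ and $2j_C=n_C$.

## Discussion

For pure states, the exact optimality of learning without quantum memory holds only for balanced training sets. Any imbalance makes the entire TS necessary. The benefit of a small memory is nevertheless graded. In the regimes of Theorems 2 and 3, the ratio $G_q/G_1$ tends to $y_q$, independently of the imbalance and the noise. One qubit removes a quarter of the gap and two qubits remove just over half. Eventually, each further qubit halves what remains.

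Our formulas agree with the robustness to order $1/n$ found in Ref. [6]. Equation (20) identifies the order at which quantum memory begins to matter in that setting.

The constants have a simple meaning. The sum in (7) is one quarter of the quantum Fisher information for position plus that for momentum, in an oscillator state with populations $p_l$. Locally, the two angles that orient the best measurement on $B$ behave as conjugate variables, with a commutator proportional to the imbalance. A commutator of this kind also enters the classical-memory analysis of Ref. [5]. A quantum memory lets the machine postpone part of the measurement of these variables.

The asymptotic results are for fixed $q$, equal priors, a common purity and one data qubit. We have not determined the behavior when $q$ grows with the TS. It is also open whether the same constants govern unequal priors and purities.

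## Methods

### Proof of the rank inequality

The argument has two steps. The first is a rearrangement, similar to the one used by Giedke *et al.* [12] for EPR correlations at given Schmidt coefficients. The second uses the integrality of a signature, an idea familiar from almost commuting matrices on the sphere [13].

Let $p_1\ge p_2\ge\dots$ be the eigenvalues of $K^\dagger K$, of which at most $q$ are nonzero. In the singular bases of $K$, the $2\times2$ blocks of $FK-KS$ are $\sqrt{p_{i'}}F_{ii'}-\sqrt{p_i}S_{ii'}$, where terms with a vanishing coefficient are absent. For $i<i'$, Hermiticity of $F$ and $S$ shows that the blocks $(i,i')$ and $(i',i)$ together contribute

$$
\big\|\sqrt{p_{i'}}F_{ii'}-\sqrt{p_i}S_{ii'}\big\|_2^2+\big\|\sqrt{p_i}F_{ii'}-\sqrt{p_{i'}}S_{ii'}\big\|_2^2\ \ge\ \varphi(p_i,p_{i'})\,\|S_{ii'}\|_2^2 .
$$

The bound follows by minimizing over $F_{ii'}$.

We have $\varphi(x,x)=0$ and $\partial_x\partial_{x'}\varphi=-8xx'/(x+x')^3\le0$. Hence $\varphi(x,x'')\ge\varphi(x,x')+\varphi(x',x'')$ for $x\ge x'\ge x''$. Let $Q_l$ project onto the first $l$ eigenvectors, tensored with $B$. Then

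$$
\|FK-KS\|_2^2\ \ge\sum_{l\le\operatorname{rank}K}\varphi(p_l,p_{l+1})\,\|Q_lS(1-Q_l)\|_2^2 .
$$

Let $s_1,\dots,s_{2l}\in[-1,1]$ be the eigenvalues of $Q_lSQ_l$ on the range of $Q_l$. Since $S^2=1$, the last norm equals $\sum_i(1-s_i^2)$. By hypothesis, $-\sum_is_i$ lies in $[2l\kappa,1]$. Rounding each $s_i$ to the nearer of $\pm1$ turns $\sum_i s_i$ into an even integer, so

$$
\sum_i(1-|s_i|)\ge2l\kappa .
$$

The function $2x-x^2$, continued by 1 for $x\ge1$, is concave and nondecreasing and vanishes at 0. It is therefore subadditive. Applying it to the numbers $1-|s_i|$ gives $\sum_i(1-s_i^2)\ge4l\kappa(1-l\kappa)$. Equation (13) follows from (7) and the homogeneity of $\varphi$.

### Loss of a covariant machine

Fix a block $\delta<k<L$, write $\beta=\beta_k$, and define the operator $\hat\beta=\arccos(\hat m/k)$. Apply the seed (14) to $e_+$ or $e_-$, sum over the $2k$ magnetic states, and divide by $\sqrt{2k}$. The Clebsch–Gordan coefficients for coupling with spin $\frac12$ give, respectively,

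$$
\cos\tfrac{\hat\beta}2\,f_{k-1}|{\uparrow}\rangle+\sin\tfrac{\hat\beta}2\,f_{k-1}|{\downarrow}\rangle\qquad\text{and}\qquad-\sin\tfrac{\hat\beta}2\,f_k|{\uparrow}\rangle+\cos\tfrac{\hat\beta}2\,f_k|{\downarrow}\rangle .
$$

By (4), the eigenvectors of $S$ with eigenvalues $+1$ and $-1$ are $\cos\frac\beta2\,e_+-\sin\frac\beta2\,e_-$ and $\sin\frac\beta2\,e_++\cos\frac\beta2\,e_-$. With $\hat\gamma=(\hat\beta-\beta)/2$ and $\Delta f=f_{k-1}-f_k$, their images are

$$
\begin{aligned}
w_+&=\big[\cos\hat\gamma\,f_k+\cos\tfrac\beta2\cos\tfrac{\hat\beta}2\,\Delta f\big]|{\uparrow}\rangle+\big[\sin\hat\gamma\,f_k+\cos\tfrac\beta2\sin\tfrac{\hat\beta}2\,\Delta f\big]|{\downarrow}\rangle,\\
w_-&=\big[-\sin\hat\gamma\,f_k+\sin\tfrac\beta2\cos\tfrac{\hat\beta}2\,\Delta f\big]|{\uparrow}\rangle+\big[\cos\hat\gamma\,f_k+\sin\tfrac\beta2\sin\tfrac{\hat\beta}2\,\Delta f\big]|{\downarrow}\rangle .
\end{aligned} \tag{21}
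$$

For $k=\delta$ only $w_-$ is present, with $\beta=0$.

On the $\pm1$ eigenspace of $S$, the operator $FK-KS$ equals $\mp2F_\mp K$. Different magnetic states are mapped to different eigenspaces of $\hat m+\sigma_z/2$, which $F_\pm$ preserve. The squared norm of $FK-KS$ on block $k$ is therefore $8k\ell_k$, and (6) becomes (15).

We will also need the relations

$$
\sin\hat\gamma=-\frac{\hat m-\mu_k}{2k\sin\frac{\hat\beta+\beta}2},\qquad |\sin\hat\gamma|\le\frac{|\hat m-\mu_k|}{L\sqrt{1-t_k^2}} . \tag{22}
$$

The inequality follows from $\sin\frac{\hat\beta+\beta}2\ge\frac12\sin\beta$ and (4).

### The edge machine

Let $f(\vartheta)=e^{-i\vartheta J_y}|\delta,\delta\rangle$ and $f_j=f(\vartheta_j)$, where $\cos\vartheta_j=t_j$. Then $f_\delta=|\delta,\delta\rangle$, so $\ell_\delta=0$.

For $k>\delta$, the operator $\hat m$ has mean $\mu_k$ and variance $\delta(1-t_k^2)/2$ in $f_k$. By (22),

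$$
\|\sin\hat\gamma\,f_k\|^2\le\delta/2L^2\le\eta/2 .
$$

The derivative $f'(\vartheta)$ is $\sqrt{\delta/2}$ times the rotated state $|\delta,\delta-1\rangle$. For $\vartheta\in[\vartheta_{k-1},\vartheta_k]$ it follows that

$$
\big\|\sin\tfrac{\hat\beta}2\,f'(\vartheta)\big\|^2=\frac\delta2\,\frac{k-(\delta-1)\cos\vartheta}{2k}\le\delta\,\frac{k-\mu_k}{2k}\le\delta\sin^2\beta ,
$$

where we used $k-\mu_k\ge1$. We also have $\sin^2\frac\beta2\le\sin^2\beta$. Put $\Delta\vartheta=\vartheta_k-\vartheta_{k-1}$. The two terms in $\Delta f$ that enter $\ell_k$ thus have squared norms at most $\delta\,(\Delta\vartheta\sin\beta)^2$.

By (3),

$$
\frac{2k-1}D=\sin\Delta\vartheta\,\sin(\vartheta_k+\vartheta_{k-1})\ge\frac2\pi\,\Delta\vartheta\;t_k\sin\vartheta_k .
$$

Since $k\sin\beta=L\sin\vartheta_k$, we get $\Delta\vartheta\sin\beta\le\pi L/(Dt_k)$. Hence

$$
\ell_k\le\Big(2+\frac{4\pi^2L^2}{D}\Big)\frac{\eta}{t_k^2}.
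$$

Together with $2k/D\le2t_k(t_k-t_{k+1})$, this proves (16).

### The bulk machine

Fix $t_\alpha\in I_\alpha$ and put

$$
\varepsilon=\sqrt{\eta/2t_\alpha},\qquad s=L\sqrt{\eta(1-t_\alpha^2)/t_\alpha}.
$$

Note that $s\asymp\sqrt\delta$. Let $\mathcal E=L^2(\mathbb R)\otimes\mathbb C^q$, with fiber label $z\in\mathbb R$ and memory basis $|1\rangle,\dots,|q\rangle$. Let $p$ minimize (7), and let $h_0,h_1,\dots$ be the normalized Hermite functions. Define

$$
f_j(z)=s^{-1/2}f\Big(\frac{z-\mu_j}{s}\Big),\qquad f(x)=\sum_{l=1}^q\sqrt{p_l}\;h_{l-1}(x)\,|l\rangle .
$$

On level $l$ of fiber $z$, set $\hat m=m(z)+l-1$, where $m(z)$ is the element of $\{-\delta,\dots,\delta-q+1\}$ nearest to $z$.

Define an operator on the memory by

$$
W|l\rangle=\frac{2\sqrt{l\,p_lp_{l+1}}}{p_l+p_{l+1}}\,|l+1\rangle ,
$$

with $W|l\rangle=0$ when $p_{l+1}=0$. Let $F_+$ project onto the vectors $\psi|{\uparrow}\rangle-\varepsilon W\psi|{\downarrow}\rangle$. Then $F_-$ projects onto the vectors $\varepsilon W^\dagger\psi|{\uparrow}\rangle+\psi|{\downarrow}\rangle$, and both commute with $\hat m+\sigma_z/2$. With $\hat a=(x+\partial_x)/\sqrt2$, the relations $\hat a h_l=\sqrt l\,h_{l-1}$ and $\hat a^\dagger h_{l-1}=\sqrt l\,h_l$ give

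$$
\|(\hat a-W)f\|^2+\|(\hat a^\dagger-W^\dagger)f\|^2=\sum_{l=1}^ql\,\varphi(p_l,p_{l+1})=y_q . \tag{23}
$$

To prove (17) uniformly, it suffices to consider sequences along which $t_k\to t\in I_\alpha$. Along these, $k\asymp L$ and $\sin\beta$ is bounded away from zero. We use the variable $x=(z-\mu_k)/s$, so that $f_k$ becomes $f$.

By (3), $\mu_{k-1}-\mu_k=(\eta k/t)(1+o(1))$. Therefore, in norm,

$$
\Delta f=-\frac{\eta k}{ts}\,f'+o(\sqrt\eta),
$$

and the leading term is $O(\sqrt\eta)$.

The point $\mu_k$ lies at a distance of order $\delta\gg s$ from the ends of the range of $m(z)$. So $(\hat m-\mu_k)/s$ tends pointwise to $x$, and is eventually bounded by $|x|+1$ in absolute value. In particular, $\hat\beta-\beta\to0$ pointwise. Dominated convergence in (21) and (22) now gives

$$
\begin{aligned}
w_+&=\big[f+o(1)\big]|{\uparrow}\rangle-\big[c_1xf+c_2f'+o(\varepsilon)\big]|{\downarrow}\rangle,\\
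w_-&=\big[c_1xf-c_2f'+o(\varepsilon)\big]|{\uparrow}\rangle+\big[f+o(1)\big]|{\downarrow}\rangle,
\end{aligned}
$$

where

$$
c_1=\frac{s}{2L\sqrt{1-t^2}},\qquad c_2=\frac{\eta L\sqrt{1-t^2}}{2ts}.
$$

At $t=t_\alpha$ both coefficients equal $\varepsilon/\sqrt2$. Throughout $I_\alpha$ they equal $(\varepsilon/\sqrt2)(1+O(\zeta))$.

The norm $\|F_\mp w_\pm\|$ is the distance of $w_\pm$ from the range of $F_\pm$. Comparing with the explicit vectors in these ranges, we find

$$
\begin{aligned}
\|F_-w_+\|&\le\|w_+^\downarrow+\varepsilon Ww_+^\uparrow\|\le\varepsilon\big[\|(\hat a-W)f\|+O(\zeta)+o(1)\big],\\
\|F_+w_-\|&\le\|w_-^\uparrow-\varepsilon W^\dagger w_-^\downarrow\|\le\varepsilon\big[\|(\hat a^\dagger-W^\dagger)f\|+O(\zeta)+o(1)\big].
\end{aligned}
$$

The constants in $O(\zeta)$ depend only on $q$. With (23) and $\varepsilon^2=(\eta/2t)(1+O(\zeta))$, this is (17).

### Derivation of Eq. (11)

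For any Hermitian contraction $T$,

$$
\tau\big[(T-S)|H_0|(T-S)\big]\le2\big[\tau(|H_0|)-\tau(TH_0)\big].
$$

By (3), the blocks with $t_k\le\zeta$ have $\tau$-weight at most $\zeta^2+o(1)$. So if the loss of $T$ for $H_0$ tends to zero, then $\tau[(T-S)^2]\to0$, and hence $\tau(TE)=\tau(SE)+o(\eta)$.

Consider the optimal $T$ for $H_0$ or for $bH_0+E$, among either $q$-machines or all measurements. By (16) and $\|E\|=O(\eta)$, each of the four has loss $O(\eta)$ for $H_0$. In both classes, therefore,

$$
\max_T\tau[T(bH_0+E)]=b\max_T\tau(TH_0)+\tau(SE)+o(\eta).
$$

Subtracting the two identities gives (11).

### The constants $y_q$

For every real $\theta$ we have $\varphi(x,x')\ge2\theta(x-x')-\theta^2(x+x')$, with equality at $\theta=(x-x')/(x+x')$. Hence, for any $\theta_1,\dots,\theta_q$,

$$
y_q\ge\min_{1\le l\le q}\Big[l(2\theta_l-\theta_l^2)-(l-1)(2\theta_{l-1}+\theta_{l-1}^2)\Big]. \tag{24}
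$$

Suppose that all the brackets are equal, with $\theta_1,\dots,\theta_{q-1}\in(0,1)$ and $\theta_q=1$. Then the vector with $p_{l+1}/p_l=(1-\theta_l)/(1+\theta_l)$ attains the bound.

For $q=2$, the solution is $\theta_1=\frac12$, which gives $p=(\frac34,\frac14)$ and $y_2=\frac34$. The values of $y_3$ and $y_4$ in (8) are numerical solutions of the same equations, with $\theta\approx(0.367,\,0.484,\,1)$ and $(0.291,\,0.353,\,0.471,\,1)$.

For large $q$, let $u(x)=\mathcal J_0(\omega\sqrt x)$, which satisfies $(xu')'=-\omega^2u/4$. If $\omega<\omega_0$, the function $\Theta=-u'/u$ is smooth on $[0,1]$ and obeys $(x\Theta)'-x\Theta^2=\omega^2/4$. With $\theta_l=\Theta(l/q)/q$, every bracket in (24) equals $\omega^2/2q+O(q^{-2})$. Thus $\liminf q\,y_q\ge\omega_0^2/2$.

Conversely, take $\omega=\omega_0$ and $p_l\propto u((l-1)/q)^2$. Since $\varphi(x,x')\le2(\sqrt x-\sqrt{x'})^2$,

$$
\limsup_{q\to\infty}q\,y_q\le\frac{2\int_0^1xu'^2\,dx}{\int_0^1u^2\,dx}=\frac{\omega_0^2}2 .
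$$

This completes the proof of (8).
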